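# A sharp parameter condition for proximal methods with bounded penalizing regularizers in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the interior proximal point method for monotone variational inequalities in reflexive Banach spaces, with a boundary coercive regularizing function whose domain is the feasible set. Gárciga Otero and Iusem asked whether its parameters $\lambda_k$ can be kept away from zero. We show that in general they cannot, and we find the decay that is needed. If $\lambda_k\sum_{i\le k}\lambda_i^{-1}$ is bounded, then under the standard assumptions on the regularizer all weak cluster points are solutions, for every solvable problem whose operator is maximal monotone and has a domain meeting the interior of the feasible set. Conversely, every infinite dimensional uniformly convex and uniformly smooth space contains a ball of an equivalent norm on which this condition is necessary for nonincreasing parameters. If it fails, then for *every* regularizer bounded on that ball there are a Lipschitz paramonotone operator and a starting point for which the exact method has a weak cluster point that is not a solution.

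## 1 Introduction

Let $T$ be a maximal monotone operator on a reflexive Banach space $B$, and let $C$ be a closed convex set whose interior meets $\operatorname{dom}T$. The interior proximal point method for the variational inequality problem VIP$(T,C)$ obtains $x^k$ from $x^{k-1}$ by solving

$$\lambda_k\,[f'(x^{k-1})-f'(x)]\in T(x). \tag{1}$$

The regularizing function $f$ has domain $C$ and its derivative blows up at $\partial C$, so (1) has no explicit constraints. If $\lambda_k\to0$, the subproblems gradually lose the stability that the regularization was meant to provide.

The finite dimensional method is studied in [5, 7, 18], and the infinite dimensional one in [2, 3, 8]. For bounded $\{\lambda_k\}$, Gárciga Otero and Iusem [8] proved that weak cluster points are solutions when $T$ is pseudo- and paramonotone and $f$ satisfies a boundary condition called H3(a). They verified this condition for a regularizer on polyhedra. Without it, they had to let the iterates dictate the parameters, which may then tend to zero ([8], Theorem 4.6). In their final section they ask whether parameters bounded away from zero can be allowed.

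Later work confirms that the boundary is the difficulty. Pauwels [16] showed that, for continuous Legendre functions on compact subsets of $\mathbb R^n$, Bregman's classical boundary condition holds only on polytopes. Recent convergence theorems concern products of simplices [14], separable regularizers [6], or interior solutions and averaged iterates [12]. Nonconvergent mirror descent sequences appear in [1, 13], in each case for a specially constructed regularizer.

Our aim is to answer the question of [8] by identifying the relevant condition on the parameters:

$$\sup_k\ \lambda_k\sum_{i=1}^k\lambda_i^{-1}<\infty. \tag{G}$$

This is a form of geometric decay. We prove two results for the class of regularizers used in [8].

- Under (G), if solutions exist, all weak cluster points are solutions. Neither paramonotonicity, pseudomonotonicity nor H3(a) is needed, and relative errors are allowed (Theorem 3.1).
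- Every infinite dimensional uniformly convex and uniformly smooth space contains a ball $C$ of an equivalent norm with the following property. If $\{\lambda_k\}$ is nonincreasing and violates (G), or stays between two positive constants, then every regularizer bounded on $C$ fails for some Lipschitz paramonotone operator and some starting point (Theorem 4.1).

The second result is the main one. Its operator satisfies all the hypotheses placed on $T$ in [8], and the failure cannot be avoided by choosing another bounded regularizer.

The set $C$ has a face which is an infinite dimensional simplex. The solution is its vertex $0$, and other vertices $b_j$ converge weakly to a point $e\neq0$. A paramonotone operator can satisfy $\langle Tb_j,b_j\rangle\to0$ while $\langle Te,e\rangle>0$, so a short visit to $b_j$ hardly reduces the Bregman distance to the solution. We force such visits by adding small skew operators. The use of fresh coordinates on ever slower time scales is in the spirit of the examples of Güler [9] and Hundal [11]. Each visit is timed by the memory of the dual iterates, an effect exploited in [4] to obtain slow convergence in matrix games.

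Section 2 lists the assumptions and two auxiliary facts. Section 3 presents the algorithm and proves that (G) is sufficient. Section 4 contains the construction and the resulting characterization. Section 5 summarizes the results and their limits.

## 2 Preliminaries

Throughout, $B$ is a real reflexive Banach space and $C\subset B$ is closed and convex with nonempty interior. For $a\in B^*$ we write $a(x)$ or $\langle a,x\rangle$. The problem VIP$(T,C)$ asks for $x\in C$ and $v\in T(x)$ with $\langle v,y-x\rangle\ge0$ for all $y\in C$. We always assume that $T$ is maximal monotone and $\operatorname{dom}T\cap\operatorname{int}C\ne\emptyset$. Then $T+N_C$, where $N_C$ is the normal cone operator, is maximal monotone [17], and its zeroes form the solution set $S$.

**Definition 2.1.** A monotone operator $T$ is *paramonotone* if $v\in T(x)$, $v'\in T(x')$ and $\langle v-v',x-x'\rangle=0$ imply $v\in T(x')$ and $v'\in T(x)$.

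A continuous monotone map $B\to B^*$ is maximal monotone, and it is pseudomonotone in the sense used in [8] (see [15]).

**Definition 2.2.** Let $f$ be lower semicontinuous and strictly convex, with $\operatorname{dom}f=C$, and Gâteaux differentiable on $\operatorname{int}C$. Put $D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle$. We call $f$ *admissible* if it satisfies the following conditions, labeled as in [8].

H1: The level sets of $D_f(y,\cdot)$ are bounded for each $y\in C$.

H2: If $\{x^k\},\{y^k\}\subset\operatorname{int}C$, $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then $\|x^k-y^k\|\to0$.

H4: $f'$ maps $\operatorname{int}C$ onto $B^*$.

H6: If $\{x^k\}\subset\operatorname{int}C$ is bounded and $d(x^k,\partial C)\to0$, then $D_f(y,x^k)\to\infty$ for each $y\in\operatorname{int}C$.

Theorem 4.6 of [8] uses two further conditions. H3(c) requires $f'$ to be uniformly continuous on bounded sets at positive distance from $\partial C$. H3(b) requires, for each bounded sequence $\{x^k\}$ approaching $\partial C$, bounded weights $\omega_k>0$ such that $\limsup_k\omega_k[D_f(y,x^k)-D_f(y,y^k)]\le0$ for certain $y\in C$ and $\{y^k\}$. When $C$ and $f|_C$ are bounded, H3(b) always holds, with $\omega_k=1/(k+k\|f'(x^k)\|)$.

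The next proposition ensures that our negative result is not vacuous.

**Proposition 2.3.** *If $B$ is uniformly convex and uniformly smooth and $C$ is bounded, then there is an admissible $f$ which is bounded on $C$ and satisfies H3(b) and H3(c).*

*Proof.* Take a ball $B[o,r]\subset C$, and put $C_n=o+(1-2^{-n})(C-o)$ and $g_n=d(\cdot,C_n)^2$. Define $f=\frac12\|\cdot\|^2+\sum_{n\ge1}3^ng_n$ on $C$, and $f=\infty$ elsewhere. The series converges uniformly on $C$, where $g_n\le4^{-n}(\operatorname{diam}C)^2$.

By using a nearest point of $C_n$, one bounds the second differences of $g_n$ by those of $\|\cdot\|^2$. Hence the convex function $g_n$ has a derivative which is uniformly continuous on bounded sets. On a subset of $C$ at positive distance from $\partial C$, all but finitely many $g_n$ vanish. This gives differentiability and H3(c). H1 is trivial, and H2 is inherited from $\frac12\|\cdot\|^2$ ([8], Proposition 4.1).

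For H6, fix $y\in\operatorname{int}C$ and $\eta>0$ with $B[y,\eta]\subset C_n$ for all large $n$. Let $d=d(x,C_n)$. By convexity, $\langle g_n'(x),x-y'\rangle\ge d^2$ for all $y'\in C_n$. A nearest point $y'$ gives $\|g_n'(x)\|\ge d$, and letting $y'$ range over $B[y,\eta]$ gives $D_{g_n}(y,x)\ge\eta d$. Since $d\ge2^{-n}r-d(x,\partial C)$, any sequence as in H6 satisfies $\liminf_kD_f(y,x^k)\ge(3/2)^n\eta r$ for all large $n$.

For H4, let $x$ minimize $f-z$, where $z\in B^*$, and put $x_t=x+t(o-x)$. Then $\langle f'(x_t)-z,o-x\rangle\ge0$ for $0<t<1$, so $D_f(o,x_t)$ stays bounded as $t\to0$. By H6, $x\in\operatorname{int}C$, and so $f'(x)=z$. □

**Lemma 2.4.** *Let $B$ be infinite dimensional and uniformly smooth. There are unit functionals $\varphi_n$, a weakly null sequence $\{v_n\}\subset B$ biorthogonal to them, and $m\in[2,\infty)$, such that $x\mapsto(\varphi_n(x))_n$ is a bounded map from $B$ to $\ell_m$. If $B$ has a Schauder basis, the $\varphi_n$ can be chosen to separate points.*

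*Proof.* Take a normalized basic sequence $\{\varphi_n\}$ in the uniformly convex space $B^*$. By the Gurariĭ theorem [10], $\|\sum a_n\varphi_n\|\le \mathrm{const}\cdot\|a\|_r$ for some $r\in(1,2]$. Duality gives the claim on $\ell_m$, with $m=r/(r-1)$.

The coefficient functionals extend to a bounded biorthogonal sequence $\{v_n\}\subset B$. Pass to a subsequence with weak limit $v$. All $\varphi_n$ vanish at $v$, so we may replace $v_n$ by $v_n-v$. If $B$ has a basis, take as $\varphi_n$ its normalized coefficient functionals. The correspondingly rescaled basis is then already weakly null. □

## 3 The method with geometrically decreasing parameters

### 3.1 The algorithm

Put $t_k=1/\lambda_k$, $\tau_k=t_1+\dots+t_k$ and $z^k=f'(x^k)$. Up to a shift of indices, the hybrid method of [18, 8] reads as follows.

**Algorithm.** Fix $\sigma\in[0,1)$ and $x^0\in\operatorname{int}C$. For $k\ge1$, find $\tilde x^k,x^k\in\operatorname{int}C$ and $v^k\in T(\tilde x^k)$ such that

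$$z^k=z^{k-1}-t_kv^k,\qquad D_f(\tilde x^k,x^k)\le\sigma D_f(\tilde x^k,x^{k-1}).$$

The *exact method* (1) is the case $\tilde x^k=x^k$. For admissible $f$ it generates a unique sequence in $\operatorname{int}C$ ([8], Proposition 3.2). Expanding the Bregman distances gives, for all $y\in C$,

$$D_f(y,x^k)\le D_f(y,x^{k-1})-t_k\langle v^k,\tilde x^k-y\rangle-(1-\sigma)D_f(\tilde x^k,x^{k-1}). \tag{2}$$

Condition (G) says that $\tau_k\le Mt_k$ for some $M>1$. With $\beta=1-1/M$, this means

$$\tau_{k-1}\le\beta\tau_k\quad\text{for all }k. \tag{3}$$

It follows that $\lambda_k\le M\beta^{k-i}\lambda_i$ for $i\le k$. Conversely, any bound of this last form with $\beta<1$ implies (G).

### 3.2 Convergence analysis

The proof below applies the usual ergodic estimate to windows of bounded length.

**Theorem 3.1.** *Let $f$ be admissible and $S\ne\emptyset$, and assume (G). Then any sequence $\{x^k\}$ generated by the algorithm is bounded, and all its weak cluster points belong to $S$.*

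*Proof.* Take $y\in S$ in (2). Then $D_f(y,x^k)$ is nonincreasing and $\sum_kD_f(\tilde x^k,x^{k-1})<\infty$. By H1 the sequence is bounded. By H2, $\tilde x^k-x^{k-1}\to0$ and $\tilde x^k-x^k\to0$.

Now take any $y\in C$ and $v\in(T+N_C)(y)$. By monotonicity and (2),

$$t_i\langle v,\tilde x^i-y\rangle\le D_f(y,x^{i-1})-D_f(y,x^i).$$

Summing over $i\le k$ gives $D_f(y,x^k)\le c\,\tau_k$ for all $k\ge1$ and some constant $c$. Summing over $k<i\le k+l$ and using (3), we get

$$\frac1{\tau_{k+l}-\tau_k}\sum_{i=k+1}^{k+l}t_i\langle v,\tilde x^i-y\rangle\le\frac{c}{\beta^{-l}-1}.$$

For fixed $l$, the left side differs from $\langle v,x^k-y\rangle$ by a quantity tending to $0$ as $k\to\infty$. Hence every weak cluster point $x$ satisfies $\langle v,x-y\rangle\le c/(\beta^{-l}-1)$ for all $l$, and so $\langle v,x-y\rangle\le0$. Maximality of $T+N_C$ gives $x\in S$. □

## 4 A ball on which geometric decay is necessary

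In this section the parameters satisfy

$$\liminf_{k\to\infty}\ \frac{\max_{i\le k}t_i}{\tau_k}=0. \tag{N}$$

This implies $\tau_k\to\infty$. Condition (N) holds whenever $\{\lambda_k\}$ stays between two positive constants. For nonincreasing $\{\lambda_k\}$ it is exactly the negation of (G).

**Theorem 4.1.** *Let $B$ be infinite dimensional, uniformly convex and uniformly smooth. There is a closed ball $C$ of an equivalent norm with the following property. For every admissible $f$ which is bounded on $C$ and every $\{\lambda_k\}$ satisfying (N), there are a Lipschitz paramonotone operator $T:B\to B^*$ and a point $x^0\in\operatorname{int}C$ such that*

*i) VIP$(T,C)$ has exactly one solution;*

*ii) the sequence generated by the exact method has a weak cluster point different from that solution.*

*If $B$ has a Schauder basis, $C$ can be chosen so that $T$ is strictly monotone.*

Adding a constant to $f$, or multiplying $f$ and $T$ by the same positive number, does not change (1). We may therefore assume that

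$$0\le f\le\mu\quad\text{on }C,$$

where $\mu>0$ is a sufficiently small absolute constant.

### 4.1 The feasible set

Rename the functionals of Lemma 2.4 as $w,s,u_j,p_j,q_j$ ($j\ge1$), and the corresponding vectors as $o,e,e_j,P_j,Q_j$. Put $b_j=e+e_j$. We call $0,e,b_j,P_j,Q_j$ the *vertices*.

Let $\Sigma$ be the set of countable convex combinations $\xi=\sum_V\xi_VV$ of the vertices. The weights are determined by $\xi$:

$$\xi_{P_j}=p_j(\xi),\qquad \xi_{Q_j}=q_j(\xi),\qquad \xi_{b_j}=u_j(\xi),\qquad \xi_e=s(\xi)-\sum_ju_j(\xi).$$

The set $\Sigma$ is weakly compact. Indeed, any sequence in it has a subsequence along which $s$ and all $u_j,p_j,q_j$ converge. Since $e_j,P_j,Q_j$ are weakly null, this subsequence converges weakly to the point with the limiting coordinates, which lies in $\Sigma$ by Fatou's lemma. Define

$$C=\operatorname{conv}\big(\Sigma\cup(2o-\Sigma)\cup B[o,1/2]\big).$$

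This set is weakly compact, symmetric about $o$, and has $o$ in its interior. It is thus a ball of an equivalent norm.

Put $\rho=2\operatorname{diam}C$. We have $w=0$ on $\Sigma$, and $1/2\le w\le2$ on the other two sets. So for each $x\in C$ we can fix $\xi(x)\in\Sigma$ with

$$\|x-\xi(x)\|\le\rho\,w(x). \tag{4}$$

We write $x_V$ for the weights of $\xi(x)$. By a *face* we mean one of the weakly compact sets

$$F_j=\{\xi\in\Sigma:\ s(\xi)=0,\ p_i(\xi)=q_i(\xi)=0\text{ for }i<j\},$$
$$G_j=\{\xi\in\Sigma:\ s(\xi)=u_j(\xi),\ p_i(\xi)=q_i(\xi)=0\text{ for }i<j\}.$$

The vertices in $F_j$ are $0$ and $P_i,Q_i$ with $i\ge j$. The face $G_j$ has the additional vertex $b_j$. Given a face $G$ and $x\in C$, put

$$\hat x=\sum_{V\in G}x_VV\in G,\qquad n(x)=w(x)+\sum_{V\notin G}x_V.$$

Then $\|x-\hat x\|\le\rho\,n(x)$.

**Lemma 4.2.** *Let $G$ be a face, $\mathcal K\subset B^*$ a norm compact set, and $\delta>0$. There is $\Delta_0>0$ with the following property. Suppose that $\Delta\ge\Delta_0$, that $f'(x)$ coincides on $G$ with an element of $\mathcal K$, and that $\langle f'(x),x-\hat x\rangle\le-\Delta n(x)$. Then $D_f(y,x)+\Delta n(x)<\delta$ for some $y\in G$.*

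*Proof.* Otherwise there are counterexamples $x_l$, with functionals $\zeta_l\in\mathcal K$ and $\Delta_l\to\infty$. From $D_f(\hat x_l,x_l)\ge0$ we get $n(x_l)\le\mu/\Delta_l$, so $x_l-\hat x_l\to0$. Along a subsequence, $\zeta_l$ converges in norm, and $x_l,\hat x_l$ converge weakly to some $y\in G$. Now

$$D_f(y,x_l)+\Delta_ln(x_l)\le f(y)-f(x_l)+\langle\zeta_l,\hat x_l-y\rangle .$$

By weak lower semicontinuity, the upper limit of the right side is at most $0$. This is a contradiction. □

### 4.2 The operators

Let $U:B\to\ell_m$ be given by $Ux=(u_j(x))_j$. Let $J$ be the normalized duality map of $\ell_m$, which is Lipschitz because $m\ge2$ (see [19]). Define

$$Ax=(s(x)-2\|Ux\|)\,s+U^*JUx.$$

This map is Lipschitz. Since $\langle Ja-Ja',a-a'\rangle\ge(\|a\|-\|a'\|)^2$, it is also monotone:

$$\langle Ax-Ax',x-x'\rangle\ge\big(s(x-x')-\|Ux\|+\|Ux'\|\big)^2. \tag{5}$$

Put $\Gamma=1+\rho\,(2+\sup_{x\in2C}\|Ax\|)$ and $T_0x=Ax+\Gamma(1+w(x))\,w$.

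For $a,a'\in B^*$, let $[a,a']$ be the skew operator $x\mapsto a(x)a'-a'(x)a$. A *$j$-th block* is an affine monotone operator of the form

$$\begin{aligned}\Omega_jx={}&\pi[q_j,s-u_j]x+\varepsilon[q_j-p_j+4q_{j+1},u_j]x+\kappa[p_j,q_j]x\\&+\kappa\mu[q_{j+1},p_j+q_j]x+c\sum_{a\in\{p_j,q_j,u_j\}}(1+a(x))\,a,\end{aligned}\tag{6}$$

with positive coefficients $\pi,\varepsilon,\kappa,c$ depending on $j$. Let $|\Omega_j|$ be its Lipschitz constant plus $\sup_{x\in2C}\|\Omega_jx\|$. A finite or infinite sum $T=T_0+\Omega_1+\Omega_2+\cdots$ with $\sum|\Omega_j|\le1$ will be called *standard*. Standard operators are monotone. They have a common Lipschitz constant and a common bound on $2C\supset C$.

**Lemma 4.3.** *Let $T$ be standard.*

*i) $\langle TY,x-\xi(x)\rangle\ge(\rho+1)w(x)$ for all $Y\in2C$ and $x\in C$.*

*ii) $0$ solves VIP$(T,C)$.*

*iii) If $T$ contains a block for every $j$, then $T$ is paramonotone and $S=\{0\}$. If moreover the functionals separate points, $T$ is strictly monotone.*

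*Proof.* Item (i) follows from (4), the choice of $\Gamma$, and $w(Y)\ge0$. The functional $T0$ is nonnegative on $\Sigma$, and hence on $C$ by (i). This proves (ii).

For (iii), suppose $\langle Tx-Tx',x-x'\rangle=0$. The term with $\Gamma$ and the last terms of the blocks show that $w$ and all $p_j,q_j,u_j$ vanish at $x-x'$. By (5), so does $s$. Hence $Tx=Tx'$, and $x=x'$ if the functionals separate points.

Any solution $\bar x$ satisfies $\langle T\bar x-T0,\bar x\rangle=0$, so all the functionals vanish at $\bar x$. By (4), $\bar x\in\Sigma$, and thus $\bar x=0$. □

### 4.3 Estimates along the iterates

Define $x^0$ by $f'(x^0)=q_1$, and run the exact method with a standard operator, so that $z^k=z^{k-1}-t_kTx^k$. Put

$$E_k=\langle z^k,x^k\rangle-f(x^k)=\max_{C}\,(z^k-f),\qquad Z_V^k=\langle z^k,V\rangle .$$

Then $D_f(y,x^k)=f(y)+E_k-\langle z^k,y\rangle$ for $y\in C$. For every $Y\in B$, a direct computation gives

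$$E_k-\langle z^k,Y\rangle=E_{k-1}-\langle z^{k-1},Y\rangle-t_k\langle Tx^k,x^k-Y\rangle-D_f(x^k,x^{k-1}). \tag{7}$$

Since $\max_Cq_1=1$, we have $1-\mu\le E_0\le1$. By (7) with $Y=0$ and Lemma 4.3(ii), $E_k$ is nonincreasing.

The next lemma says that $x^k$ is concentrated on the vertices $V$ for which $Z^k_V$ is nearly maximal.

**Lemma 4.4.** *For every vertex $V$ we have $Z_V^k\le E_k+\mu\le1+\mu$. If $\tau_k\ge1$, then*

$$\langle z^k,x^k-\xi(x^k)\rangle\le-\tau_kw(x^k)\qquad\text{and}\qquad\sum_Vx_V^k\,(E_k+\mu-Z_V^k)\le\mu. \tag{8}$$

*Proof.* The first claim follows from $D_f(V,x^k)\ge0$. By (4) and Lemma 4.3(i), $\langle z^k,x^k-\xi(x^k)\rangle\le(\rho-(\rho+1)\tau_k)w(x^k)$, which gives the first inequality in (8). Consequently $\sum_Vx^k_VZ^k_V\ge\langle z^k,x^k\rangle\ge E_k$, which gives the second. □

**Lemma 4.5.** *For fixed $k$ and $y\in C$, the quantities $x^k$, $z^k$, $E_k$ and $D_f(y,x^k)$ depend continuously on the standard operator $T$, with respect to uniform convergence on $C$.*

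*Proof.* Mark with a bar the iterates of a second operator $\bar T$. Monotonicity of $T$ gives

$$D_f(\bar x^k,x^k)\le\langle z^k-\bar z^k,x^k-\bar x^k\rangle\le\Big(\|z^{k-1}-\bar z^{k-1}\|+t_k\sup_C\|T-\bar T\|\Big)\operatorname{diam}C .$$

Let $\bar T\to T$, and suppose inductively that $\bar z^{k-1}\to z^{k-1}$. Then $\bar x^k\to x^k$ by H2, and $\bar z^k\to z^k$ by the recursion. Finally, $E_k$ is a Lipschitz function of $z^k$, because $C$ is bounded. □

### 4.4 One excursion

Put $\delta_j=2^{2-j}\mu$. We call an index $K$ a *$j$-th checkpoint* of a standard operator if

$$E_K>1-20\mu+6\delta_j\qquad\text{and}\qquad D_f(y,x^K)<\delta_j\ \text{ for some }y\in F_j. \tag{9}$$

The index $0$ is a first checkpoint of $T_0$, with $y=Q_1$.

**Proposition 4.6.** *Let $K$ be a $j$-th checkpoint of $T'=T_0+\Omega_1+\dots+\Omega_{j-1}$, where $\sum_{i<j}|\Omega_i|<1$. There are blocks $\Omega_j$, with $|\Omega_j|$ arbitrarily small, such that $T=T'+\Omega_j$ has a $(j+1)$-th checkpoint $N$, and its iterates satisfy $s(x^k)>1/2$ for some $k$ with $K<k\le N$.*

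*Proof.* Write $Q=Q_j$, $P=P_j$, $b=b_j$ and $R=Q_{j+1}$. The iterates will visit these four vertices in this order. The notation $\hat x$, $n(x)$ refers to the face $G_j$.

**Step 0: choice of the coefficients.** For the operator $T'$, the functional $z^K$ vanishes at all vertices of $F_j$ other than $Q$. With $y$ as in (9), this gives

$$Z_Q^K\,q_j(y)=\langle z^K,y\rangle>E_K-2\mu.$$

Since $Z^K_Q\le1+\mu$ and $0\le q_j(y)\le1$, we obtain $q_j(y)>1/2>p_j(y)$ and

$$D_f(Q,x^K)<3\mu. \tag{10}$$

By Lemma 4.5, (9) and (10) remain true for $T$, with the same $y$, if $|\Omega_j|$ is small. We choose the following quantities in order.

1. $\pi>0$ is as small as we wish.
2. $\theta\le\mu$ is a sufficiently small absolute multiple of $\delta_j$.
3. $L=2(\Delta_0+3+3/\mu)/\mu$, where $\Delta_0$ is given by Lemma 4.2 for the face $F_{j+1}$, the set $[-2,2]\,q_{j+1}$ and $\delta=\delta_{j+1}$.
4. $\Lambda\ge2$ is large, as specified in Step 2.
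5. $N\to\infty$ along a sequence realizing (N), and
$$\kappa=L/\tau_N,\qquad\varepsilon=\Lambda\kappa,\qquad c=\theta\kappa/L.$$

The last three coefficients tend to $0$, so $|\Omega_j|$ can be made as small as required.

Constants in $O(\cdot)$ are absolute. The letter $M$ denotes various constants independent of $\Lambda$ and $N$. The symbol $o(\cdot)$ refers to $N\to\infty$ with everything else fixed, uniformly in $k\le N$. All statements below are for large $N$.

Put $h_k=\kappa\tau_k$, so that $h_N=L$. Let $k_0$ be the first index with $h_{k_0}\ge\theta$. Define

$$I_V(k)=\kappa\sum_{i\le k}t_ix_V^i\quad(V=Q,P,R),\qquad I_b(k)=\varepsilon\sum_{i\le k}t_ix_b^i .$$

By (N), the increments of $h_k$ and of these four sums are $o(1)$. In particular, $K<k_0$ and $h_{k_0}\le2\theta$.

**Step 1: a priori bounds.** Let $Y\in2F_j$. Then $AY=0$. For $i<j$, $\Omega_iY$ is a combination of $p_i,q_i,u_i$ whose coefficients are at least the coefficient $c$ of that block. The term with $\pi$ in $\Omega_jY$ equals $\pi q_j(Y)(s-u_j)$. Hence there is $\gamma\in(0,1/2]$, depending only on $T'$ and $\pi$, such that

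$$\langle TY,V\rangle\ge\gamma\,q_j(Y)\qquad\text{for all }Y\in2F_j\text{ and all vertices }V\notin G_j. \tag{11}$$

Also $\langle TY,b\rangle\ge\varepsilon(q_j-p_j)(Y)$, and $\langle TY,V\rangle=O(\kappa)$ for vertices $V\in F_j$. Combining these facts with Lemma 4.3(i) and monotonicity, we get, for $x\in C$,

$$\langle Tx,x-Y\rangle\ge\langle TY,x-Y\rangle\ge\gamma q_j(Y)\,n(x)+\varepsilon(q_j-p_j)(Y)\,x_b-O(\kappa).$$

Insert this in (7), and sum from $K+1$ to $k$. For $Y=Q$, using (10), we obtain

$$D_f(Q,x^k)+\sum_{K<i\le k}t_i\big(\gamma n(x^i)+\varepsilon x_b^i\big)\le3\mu+O(h_k). \tag{12}$$

For $Y=2y$, note that $E_k-\langle z^k,2y\rangle=2D_f(y,x^k)-2f(y)-E_k$. We obtain $E_K-E_k\le2\delta_j+O(h_k)$. By the choice of $\theta$,

$$E_{k_0}\ge E_K-\tfrac73\delta_j>1-20\mu. \tag{13}$$

From (12) and (13),

$$\sum_{i\le N}t_in(x^i)\le M,\qquad I_b(N)\le M,\qquad I_b(k_0)=O(\mu),\qquad Z_Q^{k_0}=1+O(\mu). \tag{14}$$

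Next we compute $T$ on $G_j$. For $\xi\in G_j$ we have $A\xi=-\xi_b(s-u_j)$, which vanishes on $G_j$. The functionals $w$, $s-u_j$ and $p_i,q_i,u_i$ ($i<j$) all vanish on $G_j$. Therefore, *for $\xi,\xi'\in G_j$, only the terms of $\Omega_j$ with coefficients $\varepsilon,\kappa,c$ contribute to $\langle T\xi,\xi'\rangle$.* In particular,

$$\begin{aligned}-\langle T\xi,Q\rangle&=\varepsilon\xi_b-\kappa\xi_P-\kappa\mu\xi_R+O(c),\\ -\langle T\xi,P\rangle&=\kappa\xi_Q-\varepsilon\xi_b-\kappa\mu\xi_R+O(c),\\ -\langle T\xi,b\rangle&=\varepsilon(\xi_P-\xi_Q-4\xi_R)+O(c),\\ -\langle T\xi,R\rangle&=4\varepsilon\xi_b+\kappa\mu(\xi_P+\xi_Q).\end{aligned}\tag{15}$$

In the formula $Z^k_V=q_1(V)-\sum_{i\le k}t_i\langle Tx^i,V\rangle$, replace $x^i$ by $\hat x^i$. By (14), the total error is at most $M$. For $V=P$ and $V=R$ it is $o(1)$, because $x\mapsto\langle Tx,V\rangle$ then has Lipschitz constant $O(\varepsilon)$. Since $c\tau_N=\theta\le\mu$, we get, for all $k\le N$,

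$$\begin{aligned}Z_P&=I_Q-I_b-\mu I_R+O(\mu),\\ Z_R&=4I_b+\mu(I_P+I_Q)+o(1),\\ |Z_b&-\Lambda(I_P-I_Q-4I_R)|\le M.\end{aligned}\tag{16}$$

The same replacement shows that $Z_Q,Z_P,Z_b,Z_R$ are bounded uniformly in $k\le N$ and $N$. At all other vertices of $G_j$ we have $Z_V=0$.

**Step 2: the iterates stay very close to $G_j$.** For $k\le k_0$, (14) and (16) give $Z_P,Z_R=O(\mu)$. By (8) and (13), $x_Q^k+x_b^k+n(x^k)\ge1/2$ for all $k\le k_0$ with $\tau_k\ge1$.

Let $V\notin G_j$ be a vertex. Apply (11) to $Y=\hat x^i-x_b^ib$, which is within $\rho\,(n(x^i)+x^i_b)$ of $x^i$. This gives

$$\langle Tx^i,V\rangle\ge\gamma x_Q^i-M\big(n(x^i)+x_b^i\big).$$

Summing and using (14), we find

$$Z_V^k\le-\frac{\gamma\theta}{2\kappa}+M+\frac{M}{\Lambda\kappa}\qquad(k_0\le k\le N).$$

Now fix $\Lambda\ge2$ larger than $8M/(\gamma\theta)$ and $M/\mu$, for each of the finitely many constants $M$ met so far. Then

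$$Z_V^k\le-\Delta,\qquad\text{where }\Delta=\frac{\gamma\theta}{4\kappa},\qquad(V\notin G_j,\ k_0\le k\le N). \tag{17}$$

As $\tau_k\ge\Delta$ for these $k$, (8) and (17) give $\langle z^k,x^k-\hat x^k\rangle\le-\Delta n(x^k)$. On $G_j$, the functional $z^k$ coincides with $Z_Qq_j+Z_Pp_j+Z_bu_j+Z_Rq_{j+1}$, which lies in a compact set independent of $N$. Since $\Delta\to\infty$, Lemma 4.2 yields $\Delta n(x^k)=o(1)$, that is,

$$n(x^k)=o(\kappa)\qquad(k_0\le k\le N). \tag{18}$$

Thus replacing $x^i$ by $\hat x^i$ after $k_0$ causes a total error $o(1)$. From (14)–(16) and the choice of $\Lambda$ we obtain, for $k_0\le k\le N$,

$$Z_Q=1+I_b-I_P-\mu I_R+O(\mu),\qquad Z_b=\Lambda\big(I_P-I_Q-4I_R+O(\mu)\big). \tag{19}$$

**Step 3: $E_k$ hardly decreases.** Let $k_0<k\le N$. By (7),

$$E_{k-1}-E_k=t_k\langle Tx^k,x^k\rangle+D_f(x^k,x^{k-1}).$$

Skew terms do not contribute to $\langle T\hat x^k,\hat x^k\rangle$, so this number is at most $2c$. By (18), the terms $t_k\langle Tx^k,x^k\rangle$ therefore add up to at most $2\theta+o(1)$.

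By (18) and the description of $T$ on $G_j$,

$$D_f(x^k,x^{k-1})\le t_k\langle Tx^k,x^{k-1}-x^k\rangle\le\kappa t_k\big(O(\Lambda)\|x^k-x^{k-1}\|+o(1)\big). \tag{20}$$

The right side is $o(1)$, since $\kappa t_k=o(1)$. By H2, $\|x^k-x^{k-1}\|=o(1)$, uniformly in $k$. Using this in (20), together with $\sum_{k\le N}\kappa t_k=L$, we see that the Bregman distances add up to $o(1)$. With (13) and the choice of $\theta$,

$$E_N>E_K-3\delta_j>1-20\mu+6\delta_{j+1}. \tag{21}$$

By (8), it follows that

$$\sum_Vx_V^k\,(1+\mu-Z_V^k)\le21\mu\qquad(k_0\le k\le N), \tag{22}$$

and all terms of this sum are nonnegative. For these $k$, every vertex other than $Q,P,b,R$ has $Z_V\le0$, so by (8) such vertices have total weight at most $2\mu$. Since $I_b/\Lambda\le\mu$, we get

$$(1-2\mu)h_k-O(\mu)\le I_Q+I_P+I_R\le h_k. \tag{23}$$

**Step 4: $N$ is a checkpoint.** From $Z_R\le1+\mu$ and (16) we get $I_b\le1/2$ and $I_P+I_Q\le2/\mu$. By (23), $I_R(N)\ge L/2-3/\mu$. Then (16), (19) and the choice of $L$ give

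$$\max\{Z_Q^N,Z_P^N,Z_b^N\}\le3/\mu-\mu I_R(N)\le-\Delta_0 .$$

Together with (17), this shows that $Z_V^N\le-\Delta_0$ at every vertex outside $F_{j+1}$. Also $\tau_N\ge\Delta_0$. On $F_{j+1}$, the functional $z^N$ coincides with $Z_R^Nq_{j+1}$, and $|Z^N_R|\le2$. In view of (8), Lemma 4.2 applies to the face $F_{j+1}$ and gives $y'\in F_{j+1}$ with $D_f(y',x^N)<\delta_{j+1}$. By (21), $N$ is a $(j+1)$-th checkpoint.

**Step 5: the visit to $b$.** Consider indices $k\ge k_0$ with $h_k\le4$. For them, (16), (19) and (23) read

$$\begin{gathered}Z_Q=1+I_b-I_P+O(\mu),\qquad Z_P=I_Q-I_b+O(\mu),\qquad Z_R=4I_b+O(\mu),\\ Z_b/\Lambda=I_P-I_Q-4I_R+O(\mu),\qquad I_Q+I_P+I_R=h_k+O(\mu).\end{gathered}$$

All four sums are $O(\mu)$ at $k_0$. We use three consequences of (22):

- the vertices with $Z_V\le0.95$ have total weight $O(\mu)$;
- for $V=Q,P,R$, the sum $I_V$ grows by $O(\mu)$ over any range of these indices on which $Z_V\le0.95$;
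- $I_b$ grows by $O(\mu)$ over any such range on which $Z_b\le-\Lambda/25$, since there $x_b=O(\mu/\Lambda)$.

Let $k_1$ be the first index with $h_{k_1}\ge1/2$. On $[k_0,k_1]$ we have $Z_P\le0.6$, so $I_P=O(\mu)$. Then $Z_Q\le1+\mu$ gives $I_b=O(\mu)$. Hence $Z_R=O(\mu)$ and $I_R=O(\mu)$. Thus $I_Q(k_1)=1/2+O(\mu)$.

Let $k_2$ be the first index after $k_1$ at which $I_Q-I_P\le1/20$ or $h_k\ge2$. Since the increments are $o(1)$, we have $Z_b\le-\Lambda/25$ on $[k_1,k_2]$. So $I_b$, $Z_R$ and $I_R$ remain $O(\mu)$, and $Z_P\le1+\mu$ gives $I_Q\le1+O(\mu)$. Therefore $I_Q-I_P\le2-h_k+O(\mu)$, and in either case $I_Q-I_P\le1/20$ at $k_2$.

It follows that $I_P(k_2)\ge0.4$ and $Z_Q^{k_2}\le0.7$. So at $k_2$ every vertex except $P$ has $Z_V\le0.95$. Hence $x_P=1-O(\mu)$, and (22) gives $Z_P=1+O(\mu)$. Consequently $I_Q(k_2)=1+O(\mu)$ and $I_P(k_2)\ge0.9$.

Let $k_3$ be the first index with $h_{k_3}\ge3$. On $[k_2,k_3]$, the bound $Z_R\le1+\mu$ gives $I_b\le1/4+O(\mu)$. Hence $Z_Q\le1/2$ and $I_Q=1+O(\mu)$ on this range.

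Suppose that $I_b(k_3)<1/10$. Then $Z_R\le1/2$ on $[k_2,k_3]$, so $I_R(k_3)=O(\mu)$ and $I_P(k_3)=2+O(\mu)$. This gives $Z_b^{k_3}=\Lambda(1+O(\mu))>1+\mu$, contradicting Lemma 4.4.

So there is a first $k\in(k_2,k_3]$ with $I_b(k)\ge1/10$. At this index,

$$Z_Q\le1/2,\qquad Z_P=0.9+O(\mu),\qquad Z_R=0.4+O(\mu).$$

Every vertex except $b$ has $Z_V\le0.95$, and thus $x_b^k=1-O(\mu)$. By (4) and (18), $s(x^k)\ge x_b^k-\rho\,w(x^k)>1/2$. □

### 4.5 Proof of the theorem and consequences

*Proof of Theorem 4.1.* Starting from $T_0$ and $K=0$, apply Proposition 4.6 repeatedly. This produces blocks $\Omega_j$ and strictly increasing indices $l_j$ such that $s(x^{l_j})>1/2$ for the operator $T_0+\Omega_1+\dots+\Omega_j$.

After the $j$-th application, Lemma 4.5 provides $\eta_j>0$ such that this inequality persists for all standard operators within $\eta_j$ of that one, uniformly on $C$. At each application we require $|\Omega_i|\le2^{-i}\min\{1,\eta_1,\dots,\eta_{i-1}\}$.

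Then $T=T_0+\sum_{j\ge1}\Omega_j$ is standard, and its iterates satisfy $s(x^{l_j})>1/2$ for all $j$. Since $C$ is weakly compact, they have a weak cluster point $x$ with $s(x)\ge1/2$. By Lemma 4.3(iii), $T$ is paramonotone and $S=\{0\}$, so $x\notin S$. The last assertion follows from Lemmas 2.4 and 4.3(iii). □

**Corollary 4.7.** *Let $\{\lambda_k\}$ be positive and nonincreasing, and let $C$ be a ball given by Theorem 4.1. The following statements are equivalent.*

*i) Condition (G) holds.*

*ii) For every solvable problem in the setting of Section 2, every admissible regularizer and every $\sigma\in[0,1)$, all weak cluster points of any sequence generated by the algorithm are solutions.*

*iii) There is an admissible regularizer, bounded on $C$, with which the exact method has only solutions as weak cluster points, for every starting point and every solvable problem on $C$ with a Lipschitz paramonotone operator.*

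*Proof.* Theorem 3.1 gives (i)⇒(ii), Proposition 2.3 gives (ii)⇒(iii), and Theorem 4.1 gives (iii)⇒(i). □

Thus $\lambda_k=\beta^k$ is sufficient for every $\beta\in(0,1)$, whereas $\lambda_k\equiv1$, $\lambda_k=k^{-100}$ and $\lambda_k=e^{-\sqrt k}$ are not. The function of Proposition 2.3 satisfies H3(b) and H3(c), so Theorem 4.6 of [8] becomes false if its parameters are replaced by constant ones.

The next two remarks show that both the dimension and the shape of $C$ matter. In both, $f$ is admissible, $\{\lambda_k\}$ is bounded and $\bar x\in S$.

**Remark 4.8.** In finite dimension no decay is needed when $T$ is continuous and paramonotone (compare [18]). By (2), $\langle T\tilde x^k,\tilde x^k-\bar x\rangle\to0$. A cluster point $x$ therefore satisfies $0=\langle Tx,x-\bar x\rangle\ge\langle T\bar x,x-\bar x\rangle\ge0$. Paramonotonicity gives $Tx=T\bar x$, and hence $x\in S$.

**Remark 4.9.** No decay is needed on the unit ball of a uniformly convex norm, the example treated in [8], if $f$ is bounded on the ball and satisfies H3(c). When there is an interior solution, this is Proposition 3.6 of [8]. Suppose there is none.

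Along a subsequence staying away from the sphere, H3(c) would give $v^k\to0$, and a weak cluster point would be an interior solution. So $\|x^k\|\to1$, and $\|z^k\|\to\infty$ by H6. Both $\|z^k\|-\langle z^k,x^k\rangle$ and $\langle z^k,x^k-\bar x\rangle$ are bounded above, because $f$ and $D_f(\bar x,x^k)$ are bounded. Hence $\|x^k+\bar x\|\to2$, and $x^k\to\bar x$ strongly.

## 5 Concluding remarks

Features:

- The question of [8] on parameters bounded away from zero has a negative answer for general feasible sets, in every infinite dimensional uniformly convex and uniformly smooth space.
- A single feasible set defeats all admissible regularizers bounded on it. The operators involved are Lipschitz and paramonotone, and they are strictly monotone if the space has a basis.
- Among nonincreasing parameter sequences, (G) is exactly the condition under which weak cluster points are always solutions. It does not depend on the iterates, and it removes the need for paramonotonicity and pseudomonotonicity.

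Issues not settled here:

- Nonmonotone parameter sequences may satisfy neither (G) nor (N), and we have no criterion for them.
- Theorem 4.1 says nothing about regularizers that are unbounded on $C$.
- The operator in Theorem 4.1 depends on $f$ and on $\{\lambda_k\}$. We do not know whether, for constant parameters, one operator can defeat all bounded admissible regularizers.
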